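# Estimating stochastically transitive matrices with repeated comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation, from $T$ noisy entries, of an $n\times d$ matrix that is bi-isotonic up to unknown permutations of its rows and columns. This model contains the strongly stochastically transitive (SST) tournaments. Under uniform sampling with $d=n$ and $T\le n^2$, the minimax error is about $n/T$, the best published polynomial-time rate is $(n/T)^{5/6}$, and a computational gap is conjectured. We show that there is no gap when the learner chooses the entries and may repeat them. (i) We prove a lower bound for all sequential strategies. (ii) We give a polynomial-time algorithm with error $O\big((n+d)/T+\log^2(ndT)/\sqrt T\big)$, which is optimal up to a constant whenever the first term dominates. Its guarantee is an oracle inequality, valid for arbitrary matrices. (iii) A simpler variant has a polylogarithmic adaptivity index. Under the planted clique conjecture, this requires a polynomial-time strategy to repeat some comparison $n^{1/2-o(1)}$ times.

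## 1 Introduction

Suppose that $n$ items are compared in pairs, and that item $i$ beats item $j$ with unknown probability $M_{ij}$. The **SST model** [17] only asks that the items can be ranked so that a better item is at least as likely as a worse one to beat any given opponent. It contains the Bradley–Terry and Thurstone models. It is itself a special case of the **permuted bi-isotonic model**, where an $n\times d$ matrix becomes monotone in both directions after its rows and columns are reordered. The learner has $T$ observations and wants to estimate $M$ with a small mean squared error over the entries.

When the pairs are sampled uniformly and $n\le T\le n^2$, the minimax error is, up to logarithmic factors [17, 13],
$$n/T. \tag{1}$$

**The computational gap.** The rate (1) is attained by least squares, which involves a search over all rankings. Whether it can be attained in polynomial time has been a central question for these models since [17]. Spectral methods reach the exponent $1/2$ [17] and two-dimensional sorting reaches $3/4$ [13]. The best published rate is, up to logarithmic factors,
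$$(n/T)^{5/6}, \tag{2}$$
see [12, 15] and the survey [4]. A gap is conjectured to be unavoidable [9, 18, 10].

A second gap concerns simple instances. Suppose that every pair is compared once and that all but $a$ items are tied. A penalized estimator then has error about $(a+1)/n^2$, without knowing $a$. Under the planted clique conjecture, every polynomial-time estimator loses a factor of about $\sqrt n$ for some value of $a$ [18]. This factor is called the *adaptivity index*.

Both gaps refer to uniform sampling. In many applications, however, the experimenter decides which pairs are compared and how often. This leads to two questions.

1. What is the minimax error when the learner chooses the comparisons, and can it be reached in polynomial time?
2. Can an efficient learner also adapt to simple instances and tolerate a misspecified model?

**Contributions.** We answer both questions.

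1. We give a polynomial-time algorithm such that, for **every** $M\in[0,1]^{n\times d}$,
$$\mathbb E\|\hat M-M\|^2\le C\left[\min_{B}\|M-B\|^2+\frac{n+d}{T}+\frac{\log^2(ndT)}{\sqrt T}\right], \tag{3}$$
where $B$ ranges over permuted bi-isotonic matrices and $\|\cdot\|^2$ is the mean square of the entries. Together with our lower bound, this shows that the minimax error over SST matrices is of exact order $n/T$ for $n\le T\le n^2/\log^4 n$. For all other budgets, we determine it and attain it up to logarithmic factors.
2. A simpler algorithm is also robust to misspecification and has adaptivity index $O(\log^3 n)$. Conversely, under the planted clique conjecture, an efficient strategy that compares each pair at most $R$ times has index at least $n^{1/2-o(1)}/R$.

Both algorithms fix all their queries before seeing any data, whereas the lower bounds allow fully sequential strategies. As a by-product, we obtain a constant-factor approximation algorithm for the least-squares projection on these models. We are not aware of an earlier one.

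**Related literature on sampling designs.** Pananjady et al. [14] study comparison graphs without repeated edges. Their polynomial-time guarantee is at best $\sqrt{n/T}$. Falahatgar et al. [7] estimate SST matrices sequentially, under an additional stochastic triangle inequality.

The closest work is that of Saad, Verzelen and Carpentier [16]. They compare two experts by sampling tasks at several precision levels, at a cost roughly inverse to the mean squared distance between the two rows. They deduce gap-dependent budgets for exact ranking. In a well-specified model, their test already offers a natural route to (1) up to logarithms. It relies, however, on any two rows being comparable, which can fail under arbitrarily small misspecification. Our main new steps are an ordering procedure that needs no such assumption (Lemma B.2) and the removal of all logarithms from the leading term of (3).

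**Techniques from earlier work.** Our multiscale sampling is a form of precision sampling [1], close to that of [16]. Measuring a few representatives accurately and then classifying all other items cheaply is the scheme by which Thuot et al. [19] remove the computational gap in clustering. Matchings of violated pairs are standard in monotonicity testing [8]. We also use dyadic CART [6], with a refinement argument from [5], and a localized form [20] of complexity regularization [2]. Our hardness proof combines the reduction of [18] with a rejection kernel as in [3].

**Outline.** Section 2 defines the problem. Section 3 states the lower bounds, and Section 4 presents the algorithms and their guarantees. Section 5 discusses the results. Full proofs are in the appendices.

## 2 Setting and notation

**Observations.** Let $n,d\ge2$, $T\ge8$ and $M\in[0,1]^{n\times d}$. A query of $(i,j)$ returns an independent draw from an unknown distribution on $[0,1]$ with mean $M_{ij}$. A *strategy* makes at most $T$ queries, possibly at random and depending on past answers, and returns a matrix $\hat M$. We write $\Lambda=\log(ndT)$. The letters $c,C$ denote positive numerical constants that may change from line to line.

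For a vector or a matrix, $\|\cdot\|^2$ is the **average** of the squared entries. The $i$-th row of $M$ is $M_i$. Vectors are compared coordinatewise, and a *chain* is a family of pairwise comparable vectors. We often use that
$$\|y+z\|^2\ge\|y\|^2+\|z\|^2\qquad\text{for } y,z\ge0. \tag{4}$$

**Definition 2.1 (Models).** The permuted bi-isotonic class $\mathbb B_{n,d}$ consists of the matrices in $[0,1]^{n\times d}$ whose rows form a chain and whose columns form a chain. The SST class $\mathbb S_n$ consists of the $S\in\mathbb B_{n,n}$ with $S_{ij}+S_{ji}=1$ for all $i,j$.

The minimax risk of a class $\mathbb C$ is
$$\mathcal R^*(\mathbb C,T)=\inf_{\text{strategies}}\ \sup_{M\in\mathbb C}\ \mathbb E\|\hat M-M\|^2,$$
where the supremum also runs over the observation distributions.

**Ties and rankings.** Let $a(B)$ be $n$ minus the size of the largest set of identical rows of $B$. Let $b(B)$ be the analogous quantity for columns. For $S\in\mathbb S_n$, we have $a(S)=b(S)$.

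Suppose that the rows of $B$ form a chain, and let $\prec$ be a total order on $[n]$. We write $B^\prec$ for the matrix obtained by permuting the rows of $B$ so that they are nondecreasing along $\prec$. The *ranking loss* is
$$\mathcal L(\prec,B)=\|B^\prec-B\|^2 .$$

## 3 Lower bounds

The first bound applies to all strategies, whatever their running time.

**Theorem 3.1.** *For all $n,d,T$,*
$$\mathcal R^*(\mathbb B_{n,d},T)\ge c\left(\frac{n+d}{T}\wedge1\right)+c\left(\frac1{\sqrt T}\wedge\frac{(n\wedge d)^2}{T}\right).$$
*The same bound, with $d=n$, holds for $\mathcal R^*(\mathbb S_n,T)$.*

The first term is the price of the unknown permutations. The second is present even when they are known. For $d=n$, the first term dominates when $T\le n^2$.

The second bound is conditional on a standard conjecture.

**Planted clique conjecture.** For every $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the graph $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\eta}\rceil$ random vertices.

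**Theorem 3.2.** *Assume the planted clique conjecture and fix $\eta\in(0,1/2)$. Let $R=R(n)$ be an efficiently computable positive integer and let $\alpha=\alpha(n)\ge1$, with $\alpha R\le n^{1/2-\eta}$. For Bernoulli observations, no strategy running in time polynomial in $n$ queries each unordered pair at most $R$ times and satisfies*
$$\mathbb E\|\hat M-M\|^2\le\alpha\,\frac{a(M)+1}{n^2}\qquad\text{for all } n\text{ and all } M\in\mathbb S_n.$$

*Sketch of proof.* For Theorem 3.1, we hide one bit in each row, in each column, or in each block of a grid. However the queries are allocated, a typical bit receives too few of them. For Theorem 3.2, we turn each edge of a graph into $R$ coin flips, so that a clique becomes a block with bias of order $(R\log n)^{-1/2}$. See Appendix A.

## 4 RMA and upper bounds on the risk

We first describe RMA (Ranking with Multiscale Anchors), which loses logarithmic factors but adapts to ties. The main algorithm RMA\* runs RMA on a random submatrix only.

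### 4.1 Warm-up: optimal estimation up to logarithms

**Estimating violations.** The cost of placing row $i$ below row $k$ is measured by
$$D(i,k)=\|(M_i-M_k)_+\|.$$
A difference of size $h$ matters at accuracy $\varepsilon$ only if it occurs on a fraction $\varepsilon^2/h^2$ of the columns. It can therefore be found on $h^2/\varepsilon^2$ random columns, each sampled $h^{-2}$ times. The product of these two numbers does not depend on $h$.

> **SKETCH.** Set $\varepsilon^2=10^8n\Lambda^3/T$. If $\varepsilon\ge1$, return $\hat D=0$. Otherwise, set $L=\lceil\log_2(2/\varepsilon)\rceil$ and $h_\ell=2^{-\ell}$.
>
> 1. For $\ell=0,\dots,L-1$, draw a list $J_\ell$ of $q_\ell=\lceil40\Lambda h_\ell^2/\varepsilon^2\rceil$ independent uniform columns, the anchors.
> 2. For each row $i$ and each $j$ in $J_\ell$, let $\bar M^\ell_{ij}$ be the mean of $\lceil10^5\Lambda/h_\ell^2\rceil$ queries of $(i,j)$.
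> 3. With $\varphi_\ell(x)=\big((x\vee h_{\ell+1})\wedge h_\ell\big)^2-h_{\ell+1}^2$, return
> $$\hat D(i,k)=\Big[\sum_{\ell<L}\frac1{q_\ell}\sum_{j\in J_\ell}\varphi_\ell\big(\bar M^\ell_{ij}-\bar M^\ell_{kj}\big)\Big]^{1/2}.$$

**Ordering the rows.** Outside the model, both $D(i,k)$ and $D(k,i)$ may be large, and some rows may be much further from the model than others. We give each row its own tolerance, computed from a greedy matching. We then trust only the comparisons that far exceed both tolerances.

> **ORDER$(\hat D,\varepsilon)$.**
>
> 1. Give the pair $\{i,k\}$ the weight $w_{ik}=\big(\min\{\hat D(i,k),\hat D(k,i)\}-\varepsilon\big)_+$.
> 2. Scan the pairs by decreasing weight, and match a pair if both endpoints are unmatched. Let $r_i$ be the weight of the matched pair containing $i$, or $0$ if there is none. Set $s_i=r_i+\varepsilon$.
> 3. Draw an arc $k\to i$ whenever $\hat D(i,k)>40(s_i\vee s_k)$.
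> 4. Return a total order with $k\prec i$ for every arc $k\to i$. If there is a cycle, return any order.

**Fitting the matrix.** Let $G$ be the smallest power of two with $G\ge T$. A *tree* is a partition of $[0,1)^2$ obtained by repeatedly halving a rectangle, with all sides at least $1/G$, together with a value in $\{0,1/G,\dots,1\}$ on each leaf. We view a tree $f$ as a function, and write $|f|$ for its number of leaves.

> **FIT$(\prec,\prec')$.**
>
> 1. Arrange the rows along $\prec$ and the columns along $\prec'$. Identify the entries with the cells of the regular $n\times d$ grid on $[0,1)^2$.
> 2. Query $\lfloor T/4\rfloor$ independent uniform entries. Attach to each answer $Y_t$ a uniform point $X_t$ of its cell.
> 3. Find a tree $\hat f$ minimizing $\sum_t(Y_t-f(X_t))^2+8|f|\log(32T)$. Average it over each cell to get a matrix $\tilde M$.
> 4. Return the Euclidean projection of $\tilde M$ on the matrices of $[0,1]^{n\times d}$ that are nondecreasing along $\prec$ and $\prec'$.

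Step 3 is a dynamic program over fewer than $4G^2$ dyadic rectangles. Step 4 is a convex quadratic program.

**RMA algorithm.** Run SKETCH and ORDER on $M$ to get $\prec$. Run them on $M^\top$ to get $\prec'$. Return FIT$(\prec,\prec')$.

**Theorem 4.1.** *RMA makes at most $T$ queries, runs in time polynomial in $n,d,T$, and returns $\hat M\in\mathbb B_{n,d}$. For every $M\in[0,1]^{n\times d}$ and every $B\in\mathbb B_{n,d}$, with $a=a(B)$ and $b=b(B)$,*
$$\mathbb E\|\hat M-M\|^2\le C\|M-B\|^2+C\Lambda^3\left[\frac{a+b+1}{T}+\min\Big\{\sqrt{\frac{ab}{ndT}},\frac{ab}{T}\Big\}\right]. \tag{5}$$
*Moreover,*
$$\mathbb E\|\hat M-M\|^2\le C\left[\|M-B\|^2+\Lambda^3\,\frac{n+d}{T}+\frac{\Lambda^{3/2}}{\sqrt T}\right]. \tag{6}$$

### 4.2 Main algorithm RMA\*

The logarithms in (6) are affordable on a small core of representative rows and columns. Once the core is estimated, each row only has to be located on a known chain. By (4), this can be done without logarithmic loss.

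> **RMA\*.** Set $m=\lceil\sqrt T/\Lambda\rceil$. If $T<4(n\vee d)$ or $m<16\Lambda$, return the constant matrix $1/2$.
>
> 1. Draw independent uniform rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$. Run RMA with budget $\lfloor T/4\rfloor$ on the core $M^\circ=(M_{i_uj_v})_{u,v\le m}$. Call the output $\hat H$.
> 2. Set $q=\lfloor T/(4n)\rfloor$. Greedily select a maximal set $F$ of rows of $\hat H$ with pairwise distances at least $q^{-1/2}$.
> 3. For each $i\in[n]$, draw independent uniform $v_1,\dots,v_q\in[m]$, and query $(i,j_{v_t})$ to get $Y_t$. Let $\hat f_i$ minimize $\sum_t(Y_t-f(v_t))^2$ over $f\in F$.
> 4. Choose an order $\prec$ along which the vectors $\hat f_i$ are nondecreasing.
> 5. Repeat steps 2–4 with rows and columns exchanged to get $\prec'$. Return FIT$(\prec,\prec')$.

**Theorem 4.2.** *RMA\* makes at most $T$ queries, runs in time polynomial in $n,d,T$, and returns $\hat M\in\mathbb B_{n,d}$. For every $M\in[0,1]^{n\times d}$,*
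$$\mathbb E\|\hat M-M\|^2\le C\left[\min_{B\in\mathbb B_{n,d}}\|M-B\|^2+\frac{n+d}{T}+\frac{\Lambda^2}{\sqrt T}\right].$$

**Corollary 4.3.**

*(i) For $d=n$, after one more convex projection, Theorems 4.1 and 4.2 hold with $\mathbb S_n$ in place of $\mathbb B_{n,d}$.*

*(ii) Let $\mathbb C$ be $\mathbb B_{n,d}$ or $\mathbb S_n$. Given $M$ exactly, one can compute in polynomial time a matrix $\hat B\in\mathbb C$ with $\|\hat B-M\|^2\le C\min_{B\in\mathbb C}\|B-M\|^2$.*

## 5 Discussion

**Optimality.** Theorems 3.1 and 4.2 give
$$\mathcal R^*(\mathbb S_n,T)\asymp\frac nT\qquad\text{for } n\le T\le\frac{n^2}{\log^4n},$$
and RMA\* attains this rate. The same holds for $\mathbb B_{n,d}$ with $n+d$ in place of $n$. For square matrices and any budget, (5) matches Theorem 3.1 up to a factor $C\Lambda^3$.

**Comparison to uniform sampling.** Take $T=\binom n2$, the budget of a round-robin tournament. RMA\* has error $O(\log^2n/n)$, which is the guarantee proved in [17] for exhaustive least squares. The rate (2) is $n^{-5/6}$. With the same budget, (5) gives the error $C\log^3(n)\,(a(M)+1)/n^2$ on $\mathbb S_n$. The adaptivity index therefore drops from about $\sqrt n$ to $O(\log^3 n)$. By Theorem 3.2, sequential choices alone cannot produce this drop under the planted clique conjecture. Repetition is needed.

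**Ranking.** Lemmas B.1 and B.2 require no structure on the columns. If the rows of $M$ form a chain, they give $\mathbb E\,\mathcal L(\prec,M)\le C\Lambda^3n/T$. In this larger model, with $d=n$ and $T\asymp n^2$, no estimator based on uniform sampling improves on $n^{-5/6}$ beyond logarithms [15]. Here the gain from the design is also statistical.

**Conclusion and limitations.** When the learner chooses the design, these models have no polynomial computation-information gap. This does not decide the conjecture for uniform sampling. Logarithmic factors remain when $T$ exceeds $n^2/\log^4n$. Our constants are large, and we do not know whether the constant in front of $\|M-B\|^2$ can be brought close to one. Finally, the smallest number of repetitions that suffices for (3) or (5) is unknown.

## References

[1] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

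[2] A. Barron. Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 1991.

[3] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[4] A. Carpentier, N. Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111.

[5] S. Chatterjee, S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.*, 2021.

[6] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.

[7] M. Falahatgar, A. Jain, A. Orlitsky, V. Pichapati, V. Ravindrakumar. The limits of maxing, ranking, and preference learning. *ICML*, 2018.

[8] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

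[9] N. Flammarion, C. Mao, P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

[10] M. Graf, A. Carpentier, N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

[11] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[12] A. Liu, A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*, 2020.

[13] C. Mao, A. Pananjady, M. Wainwright. Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*, 2020.

[14] A. Pananjady, C. Mao, V. Muthukumar, M. Wainwright, T. Courtade. Worst-case versus average-case design for estimation from partial pairwise comparisons. *Ann. Statist.*, 2020.

[15] E. Pilliat, A. Carpentier, N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*, 2024.

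[16] E. M. Saad, N. Verzelen, A. Carpentier. Active ranking of experts based on their performances in many tasks. *ICML*, 2023.

[17] N. Shah, S. Balakrishnan, A. Guntuboyina, M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inf. Theory*, 2017.

[18] N. Shah, S. Balakrishnan, M. Wainwright. Feeling the Bern: adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inf. Theory*, 2019.

[19] V. Thuot, A. Carpentier, C. Giraud, N. Verzelen. Active clustering with bandit feedback. arXiv:2406.11485.

[20] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.

## A Proof of the lower bounds

All observations in this appendix are Bernoulli.

### A.1 From bi-isotonic matrices to tournaments

Let $B$ be a permuted bi-isotonic matrix of size $\lceil n/2\rceil\times\lfloor n/2\rfloor$, with entries in $[1/2,3/4]$. With scalars standing for constant blocks, define
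$$S(B)=\begin{pmatrix}1/2&B\\1-B^\top&1/2\end{pmatrix}.$$
The upper rows form a chain, the lower rows form a chain, and each upper row dominates each lower row. Hence $S(B)\in\mathbb S_n$. A query of $S(B)$ can be simulated with at most one query of $B$, and the block $B$ contains at least $2/9$ of the entries.

It therefore suffices to prove Theorem 3.1 for $\mathbb B_{n,d}$, for all $n,d\ge1$, using matrices with entries in $[1/2,3/4]$.

### A.2 Proof of Theorem 3.1

**Step 1: Assouad's argument.** Let $E_1,\dots,E_p$ be disjoint sets, each containing at least a fraction $w$ of the entries. For $\omega\in\{0,1\}^p$, let
$$M^\omega=M^0+h\sum_t\omega_t\mathbf 1_{E_t}.$$
Assume that all entries lie in $[1/2,3/4]$ and that $h^2\le p/(16T)$.

Fix a strategy. Let $P_\omega$ be the law of its transcript under $M^\omega$, and let $N_t$ count its queries in $E_t$. Write $\omega^t$ for $\omega$ with bit $t$ flipped. The chain rule [11, Lemma 15.1] and the Bernoulli bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give
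$$\mathrm{KL}(P_\omega,P_{\omega^t})\le\tfrac{16}3h^2\,\mathbb E_\omega N_t .$$
Since $\sum_tN_t\le T$, the average of this divergence over $\omega$ and $t$ is at most $1/3$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

Decode $\omega_t$ as the value that best fits $\hat M$ on $E_t$. Averaged over $\omega$ and $t$, the decoding error probability is at least $1/4$. Each error contributes at least $wh^2/4$ to the loss. Hence
$$\max_\omega\mathbb E_\omega\|\hat M-M^\omega\|^2\ge pwh^2/16. \tag{7}$$

**Step 2: first term.** Let the sets $E_t$ be the rows, with $M^0=1/2$ and $h^2=(1\wedge n/T)/16$. Every $M^\omega$ is in $\mathbb B_{n,d}$, and (7) gives $c(1\wedge n/T)$. The columns give $c(1\wedge d/T)$ in the same way.

**Step 3: second term.** Let $g=n\wedge d\wedge\lfloor T^{1/4}\rfloor$. Cut the rows and the columns into $g$ nearly equal intervals, and let the sets $E_t$ be the $g^2$ blocks. We can take $w=1/(4g^2)$. On block $(u,v)$, set $M^0=1/2+(u+v-2)/(8g)$. Take $h=g/(8\sqrt T)$.

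Since $h\le1/(8g)$, every $M^\omega$ is bi-isotonic with entries in $[1/2,3/4]$. Inequality (7) gives $cg^2/T$, which is the second term. ∎

### A.3 Proof of Theorem 3.2

Suppose that such a strategy exists. Set $k=\lceil n^{1/2-\eta/2}\rceil$ and $h=1/\lceil20\sqrt{R\log n}\rceil$.

**Step 1: from one bit to $R$ bits.** Let $P_0$ and $P_1$ be the laws of $R$ independent Bernoulli variables with means $1/2$ and $1/2+h$. At a string with sum $s$, we have $\log(P_1/P_0)\le2h(2s-R)$. By Hoeffding's inequality, with $P_1$-probability at least $1-n^{-4}$, this is at most
$$4h^2R+4h\sqrt{2R\log n}\le\log(3/2).$$
Let $Q_1$ be $P_1$ conditioned on $\{P_1/P_0\le3/2\}$. Then $Q_1\le2P_0$ and $\mathrm{TV}(Q_1,P_1)\le n^{-4}$. In particular, $Q_0=2P_0-Q_1$ is a probability distribution.

Both $Q_0$ and $Q_1$ have rational weights that depend only on $s$. They can thus be sampled in polynomial time, up to an exponentially small error.

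**Step 2: simulation.** Given a graph on $[n]$, split its vertices into two halves as in Section A.1. For each pair across the split, draw $R$ bits from $Q_1$ if the pair is an edge, and from $Q_0$ otherwise. Answer the queries of this pair with these bits, complemented when the pair is queried in reverse order. Answer all other queries with fair coins.

A pair whose edge indicator is fair receives bits with law $(Q_0+Q_1)/2=P_0$. Under $G(n,1/2)$, the strategy therefore faces the constant matrix $1/2$.

Now condition on a planted clique, with parts $K_1$ and $K_2$ in the two halves. Up to total variation $n^{-2}$, the strategy faces $S=S(1/2+h\mathbf 1_{K_1\times K_2})$, and $a(S)\le k$. With probability tending to one, both parts have at least $k/3$ vertices. In that case $\|S-1/2\|\ge2hk/(3n)$.

**Step 3: the test.** Report a clique if $\|\hat M-1/2\|>hk/(3n)$. By Markov's inequality, each error probability is at most
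$$\frac{9\alpha(k+1)}{h^2k^2}+o(1)\le C\,\frac{\alpha R\log n}{k}+o(1)=o(1).$$
This contradicts the conjecture. ∎

## B Analysis of RMA

Theorem 4.1 follows from three lemmas, one for each subroutine.

**Lemma B.1 (Analysis of SKETCH).** *SKETCH makes at most $T/4$ queries. With probability at least $1-1/T$,*
$$|\hat D(i,k)-D(i,k)|\le D(i,k)/10+\varepsilon\qquad\text{for all } i,k. \tag{8}$$

**Lemma B.2 (Analysis of ORDER).** *Suppose that (8) holds for some $\varepsilon\ge0$. For every $n\times d$ matrix $B$ whose rows form a chain, the output of ORDER$(\hat D,\varepsilon)$ satisfies*
$$\mathcal L(\prec,B)\le C\|M-B\|^2+C\varepsilon^2\,a(B)/n .$$

**Lemma B.3 (Analysis of FIT).** *For fixed orders $\prec,\prec'$ and every $B\in\mathbb B_{n,d}$, the output of FIT satisfies*
$$\mathbb E\|\hat M-M\|^2\le C\big[\|M-B\|^2+\mathcal L(\prec,B)+\mathcal L(\prec',B^\top)+V(B)\big].$$
*Here, with $a=a(B)$ and $b=b(B)$,*
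$$V(B)=\min\left\{\frac{\Lambda^{3/2}}{\sqrt T},\ \Lambda^3\Big[\frac{a+b+1}{T}+\min\Big\{\sqrt{\frac{ab}{ndT}},\frac{ab}T\Big\}\Big]\right\}.$$

*Proof of Theorem 4.1.* The ranking loss is at most one. Lemmas B.1 and B.2 thus give
$$\mathbb E\,\mathcal L(\prec,B)\le C\|M-B\|^2+C\Lambda^3(a+1)/T,$$
and the same bound holds for the columns with $b$ in place of $a$. The sample used by FIT is independent of the two orders. Applying Lemma B.3 conditionally on them gives (5) and (6). ∎

We will use the following standard fact several times.

**Lemma B.4.** *If the rows of $B$ form a chain and the rows of $X$ are nondecreasing along $\prec$, then $\|B^\prec-B\|\le2\|X-B\|$.*

*Proof.* Each column of $B^\prec$ is a rearrangement of the same column of $B$, sorted in the same way as that of $X$. The rearrangement inequality gives $\|B^\prec-X\|\le\|B-X\|$. The triangle inequality concludes. ∎

### B.1 Proof of Lemma B.1

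If $\varepsilon\ge1$, then (8) holds because $D\le1$. Assume $\varepsilon<1$.

**Budget.** For $\ell<L$ we have $h_\ell>\varepsilon/2$, so $q_\ell\le42\Lambda h_\ell^2/\varepsilon^2$. Each empirical mean uses at most $2\cdot10^5\Lambda/h_\ell^2$ queries. Since $\varepsilon\ge T^{-1/2}$, we have $L\le2\Lambda$. The total is at most $2\cdot10^7n\Lambda^3/\varepsilon^2\le T/4$.

**Observation noise.** There are at most $T$ empirical means. By Hoeffding's inequality, with probability at least $1-2Te^{-5\Lambda}$, they all satisfy $|\bar M^\ell_{ij}-M_{ij}|\le h_\ell/200$.

Fix $i,k$ and let $\Delta_j=M_{ij}-M_{kj}$. Let $\bar\Delta^\ell_j$ be its empirical version at level $\ell$, and set $\theta=0.98$. On the above event, $|\bar\Delta^\ell_j-\Delta_j|\le0.02\,h_{\ell+1}$. If one of these two numbers exceeds $h_{\ell+1}$, the other is therefore at least $\theta$ times as large. Since $\varphi_\ell$ is nondecreasing and vanishes below $h_{\ell+1}$,
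$$\varphi_\ell(\theta\Delta_j)\le\varphi_\ell(\bar\Delta^\ell_j)\le\varphi_\ell(\Delta_j/\theta).$$
Hence $Z_\theta\le\hat D(i,k)^2\le Z_{1/\theta}$, where
$$Z_\lambda=\sum_{\ell<L}\frac1{q_\ell}\sum_{j\in J_\ell}\varphi_\ell(\lambda\Delta_j).$$

**Choice of the anchors.** The sum $\sum_{\ell<L}\varphi_\ell(x)$ equals $((x\vee h_L)\wedge1)^2-h_L^2$. It is at most $x_+^2$ for all $x$, and at least $x_+^2-\varepsilon^2/4$ for $x\le1$. Thus
$$\sqrt{\mathbb EZ_{1/\theta}}\le D(i,k)/\theta,\qquad\sqrt{\mathbb EZ_\theta}\ge\theta D(i,k)-\varepsilon/2 .$$
Each $Z_\lambda$ is a sum of independent variables in $[0,\varepsilon^2/(40\Lambda)]$. Apply Lemma D.1 with $x=5\Lambda$. With probability at least $1-2e^{-5\Lambda}$,
$$\sqrt{Z_{1/\theta}}\le D(i,k)/\theta+\varepsilon/2,\qquad\sqrt{Z_\theta}\ge\theta D(i,k)-\varepsilon .$$
A union bound gives (8), with failure probability at most $(2T+2n^2)e^{-5\Lambda}\le1/T$. ∎

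### B.2 Proof of Lemma B.2

Let $e_i=\|M_i-B_i\|$, so that $n^{-1}\sum_ie_i^2=\|M-B\|^2$. Since $x\mapsto x_+$ is 1-Lipschitz,
$$\big|D(i,k)-\|(B_i-B_k)_+\|\big|\le e_i+e_k. \tag{9}$$

**Step 1: the tolerances are small on average.** The rows $B_i$ and $B_k$ are comparable, so (9) gives $D(i,k)\wedge D(k,i)\le e_i+e_k$. By (8), $w_{ik}\le1.1(e_i+e_k)$. The matched pairs are disjoint, and therefore
$$\sum_ir_i^2=2\sum_{\{i,k\}\text{ matched}}w_{ik}^2\le5\sum_ie_i^2. \tag{10}$$

**Step 2: the graph is acyclic.** Each pair is either matched or meets a matched pair of at least the same weight. Hence $w_{ik}\le r_i\vee r_k$, which gives
$$\hat D(i,k)\wedge\hat D(k,i)\le s_i\vee s_k .$$
Consider an arc $k\to i$ and let $s=s_i\vee s_k\ge\varepsilon$. Then $\hat D(i,k)>40s$ and $\hat D(k,i)\le s$. In particular, there is no cycle of length two. By (8),
$$D(i,k)>\frac{39s}{1.1},\qquad D(k,i)\le\frac{2s}{0.9}. \tag{11}$$

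Suppose that there is a cycle, and take a shortest one. Let $v$ be a vertex of this cycle with the largest tolerance, and set $s=s_v$. Let $u\to v\to u'$ be the two arcs of the cycle at $v$. Both satisfy (11) with this value of $s$.

Set $y=(M_v-M_u)_+$ and $z=(M_{u'}-M_v)_+$. Coordinatewise,
$$0\le y+z\le(M_{u'}-M_u)_++(M_u-M_v)_++(M_v-M_{u'})_+ .$$
By (4) and (11),
$$D(u',u)\ge\|y+z\|-D(u,v)-D(v,u')>\Big(\frac{39\sqrt2}{1.1}-\frac4{0.9}\Big)s .$$
Using (8) once more,
$$\hat D(u',u)\ge0.9\,D(u',u)-s>\Big(\frac{9}{11}\cdot39\sqrt2-5\Big)s\ge40s .$$
Since $s\ge s_u\vee s_{u'}$, the arc $u\to u'$ is present. It shortens the cycle, which is a contradiction.

**Step 3: inverted pairs are close.** If $i\prec k$, there is no arc $k\to i$. By (8), $D(i,k)\le46(s_i\vee s_k)$. Set $t_i=r_i+e_i+\varepsilon$. By (9),
$$i\prec k\ \text{ and }\ B_i\ge B_k\quad\Longrightarrow\quad\|B_i-B_k\|\le48(t_i\vee t_k).$$

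Let $I$ be a largest set of identical rows of $B$, and let $I_0=\{i\in I:r_i+e_i\le\varepsilon\}$. Set $\rho_i=0$ for $i\in I_0$, and $\rho_i=96t_i$ otherwise. Two rows of $I_0$ are at distance zero. Moreover, $t_i\le2\varepsilon\le2t_k$ for all $i\in I_0$ and all $k$. Hence
$$i\prec k\ \text{ and }\ B_i\ge B_k\quad\Longrightarrow\quad\|B_i-B_k\|\le\rho_i\vee\rho_k. \tag{12}$$
For $i\in I\setminus I_0$, we have $t_i\le2(r_i+e_i)$. Only $a(B)$ indices lie outside $I$. With (10), this gives
$$\sum_i\rho_i^2\le C\sum_ie_i^2+C\varepsilon^2a(B). \tag{13}$$

**Step 4: a monotone matrix close to $B$.** Let $\underline B_i$ be the smallest element of the chain $\{B_1,\dots,B_n\}$ within distance $\rho_i$ of $B_i$. Note that $\underline B_i\le B_i$. Define
$$X_k=\max\{\underline B_i:\ i\preceq k\}.$$
The rows $X_k$ are nondecreasing along $\prec$. We claim that $\|X_k-B_k\|\le\rho_k$.

If $X_k\le B_k$, then $\underline B_k\le X_k\le B_k$, and the claim holds.

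Otherwise, $X_k=\underline B_i$ lies strictly above $B_k$ in the chain, for some $i\prec k$. The minimality of $\underline B_i$ forces $\|B_i-B_k\|>\rho_i$. By (12), $\|B_i-B_k\|\le\rho_k$. The claim follows because $B_k\le X_k\le B_i$.

Lemma B.4 now gives $\mathcal L(\prec,B)\le4n^{-1}\sum_k\rho_k^2$, and (13) concludes. ∎

### B.3 Proof of Lemma B.3

Let $B'=\Pi B\Gamma$ be the matrix $B$ with its rows sorted along $\prec$ and its columns sorted along $\prec'$. Here $\Pi$ and $\Gamma$ are permutation matrices. Since $B'-B=\Pi(B\Gamma-B)+(\Pi B-B)$,
$$\|B'-B\|\le\mathcal L(\prec,B)^{1/2}+\mathcal L(\prec',B^\top)^{1/2}. \tag{14}$$
We identify matrices with step functions on $[0,1)^2$, as in FIT. Then $\|\cdot\|$ is the $L^2$ norm, and $B'$ is nondecreasing in each variable.

**Step 1: reduction to approximation.** There are at most $8^k(G+1)^k\le(16T)^k$ trees with $k$ leaves. With $\mathrm{pen}(f)=|f|\log(32T)$, we therefore have $\sum_fe^{-\mathrm{pen}(f)}\le1$. Lemma D.2 gives
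$$\mathbb E\|\hat f-M\|^2\le C\|B'-M\|^2+C\,\Gamma_0,\qquad\Gamma_0=\min_f\Big\{\|f-B'\|^2+\frac{\Lambda|f|}T\Big\}.$$
Averaging over cells does not increase the distance to $M$. The final projection is on a convex set containing $B'$, so it does not increase the distance to $B'$. Hence
$$\|\hat M-M\|\le\|\hat f-M\|+2\|B'-M\|.$$
In view of (14), it remains to prove that $\Gamma_0\le CV(B)$.

**Step 2: quadtree approximation.** Let $\psi:[0,1)^2\to[0,1]$ be nondecreasing in each variable, and let $\tau\ge1/T$. Starting from the unit square, split a square of side $2^{-\ell}$ into four whenever the oscillation of $\psi$ on it exceeds $2^\ell\sqrt\tau$.

At depth $\ell$, the squares of the full grid form fewer than $2^{\ell+1}$ increasing diagonals. Along each diagonal, the oscillations sum to at most one. Hence at most $2/\sqrt\tau$ squares are split at each depth. Splits occur only when $2^{-\ell}>T^{-1/2}$, so there are at most $C\Lambda$ such depths and all sides are at least $1/G$.

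On each leaf, replace $\psi$ by one of its values. The resulting approximation has
$$k\le C(1+\Lambda/\sqrt\tau)\ \text{ leaves and squared error at most }\ k\tau. \tag{15}$$
Take $\psi=B'$ and $\tau=\Lambda/T$, and round the values to multiples of $1/G$. This gives $\Gamma_0\le C\Lambda^{3/2}/\sqrt T$.

**Step 3: from rectangles to trees.** Let $\psi:[0,1)^2\to[0,1]$ be constant on each of $k$ half-open rectangles that partition the square. We claim that some tree $f$ satisfies
$$|f|\le Ck\Lambda^2,\qquad\|f-\psi\|^2\le Ck/T. \tag{16}$$

Replace $\psi(x,y)$ by $\psi(\lfloor Gx\rfloor/G,\lfloor Gy\rfloor/G)$. This changes $\psi$ on a set of area at most $4k/G$, and aligns the rectangles with the grid of mesh $1/G$. Each aligned interval is a disjoint union of at most $2\log_2G$ dyadic intervals. We thus get a partition into at most $Ck\Lambda^2$ dyadic rectangles.

A nontrivial partition of a dyadic rectangle into dyadic rectangles cannot contain both a piece of full width and a piece of full height, since they would intersect. One of the two midlines therefore crosses no piece. By induction, the partition is obtained by repeated halving. Rounding the values proves (16).

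**Step 4: using the ties.** A largest set of identical rows of $B'$ is an interval, and the same holds for columns. These two intervals cut the square into a cross and at most four corners. On the cross, $B'$ is constant on at most $a+b+1$ rectangles. The corners contain $ab$ entries and have total area $A=ab/(nd)$.

Using one rectangle for each corner entry, (16) gives $\Gamma_0\le C\Lambda^3(a+b+1+ab)/T$.

If $A>0$, we may instead rescale each corner to the unit square and apply (15) with $\tau=\Lambda^2/(TA)$. This uses $k\le C(1+\sqrt{TA})$ rectangles in total, with squared error at most $Ak\tau=k\Lambda^2/T$. By (16),
$$\Gamma_0\le C\Lambda^3\Big[\frac{a+b+1}T+\sqrt{\frac AT}\Big].$$
Together with Step 2, these bounds give $\Gamma_0\le CV(B)$. ∎

## C Analysis of RMA\*

### C.1 Proof of Theorem 4.2

If $T<4(n\vee d)$ or $m<16\Lambda$, then $(n+d)/T+\Lambda^2/\sqrt T\ge1/16$, and the bound is trivial. Assume otherwise. Then $m\le\sqrt T$ and $m\asymp\sqrt T/\Lambda$. The core, the rows, the columns and FIT each use at most $T/4$ queries.

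Fix $B\in\mathbb B_{n,d}$ and set
$$\xi=\|M-B\|^2+\Lambda^2/\sqrt T .$$
By Lemma B.3 and symmetry, it suffices to prove that
$$\mathbb E\,\mathcal L(\prec,B)\le C(\xi+n/T). \tag{17}$$
We write $M^J$ and $B^J$ for the $n\times m$ restrictions of $M$ and $B$ to the columns $j_1,\dots,j_m$. We write $B^\circ$ for the core of $B$.

**Step 1: the core.** We have $B^\circ\in\mathbb B_{m,m}$ and
$$\mathbb E\|M^\circ-B^\circ\|^2=\mathbb E\|M^J-B^J\|^2=\|M-B\|^2 .$$
Apply (6) conditionally on the sampled indices. Since $\log(m^2T)\le2\Lambda$ and $\Lambda^3m/T\le C\Lambda^2/\sqrt T$, we get
$$\mathbb E\|\hat H-B^\circ\|^2\le C\xi. \tag{18}$$

**Step 2: the core represents all rows.** Sort the rows of $B$. For $x\in(0,1]$, let $\beta(x)$ be the row of $B^J$ of rank $\lceil nx\rceil$. We may generate $i_u$ as the index of rank $\lceil nU_u\rceil$, where $U_1,\dots,U_m$ are independent and uniform. Then $B^\circ_u=\beta(U_u)$.

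Cut $(0,1]$ into $g=\lfloor m/(16\Lambda)\rfloor$ equal intervals. By the Chernoff bound, each interval contains at least $m/(2g)$ of the points $U_u$, except with probability $ge^{-2\Lambda}\le1/T$.

On this event, draw $x$ uniformly. Then draw $u$ uniformly among the indices for which $U_u$ lies in the same interval as $x$. Each $u$ is drawn with probability at most $2/m$. Since $\beta$ is nondecreasing with values in $[0,1]^m$, (4) shows that its squared diameters on the $g$ intervals sum to at most one. Averaging the inequality
$$\|\beta(x)-\hat H_u\|^2\le2\|\beta(x)-\beta(U_u)\|^2+2\|B^\circ_u-\hat H_u\|^2$$
over $(x,u)$ gives
$$\frac1n\sum_i\min_u\|B^J_i-\hat H_u\|^2\le\frac2g+4\|\hat H-B^\circ\|^2 .$$
We have $1/g\le32\Lambda^2/\sqrt T$. Using (18) and the triangle inequality,
$$\mathbb E\Big[\frac1n\sum_i\min_u\|M^J_i-\hat H_u\|^2\Big]\le C\xi. \tag{19}$$

**Step 3: locating a row on a chain.** Condition on the sampled indices and on $\hat H$. Fix $i$, and let $f_0$ be an element of $F$ closest to $M^J_i$. For every $f\in F$, we have $\|f-M^J_i\|\ge\|f-f_0\|/2$.

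The set $F$ is a chain with pairwise distances at least $q^{-1/2}$. By (4), its $t$-th element above or below $f_0$ satisfies $\|f-f_0\|^2\ge t/q$. Therefore
$$\sum_{f\in F}\exp\big(-q\|f-M^J_i\|^2/32\big)\le1+2\sum_{t\ge1}e^{-t/128}\le257 .$$
By maximality of $F$, every row of $\hat H$ is within distance $q^{-1/2}$ of $F$. Lemma D.2 with zero penalty then bounds the conditional expectation of $\|\hat f_i-M^J_i\|^2$ by
$$8\min_u\|\hat H_u-M^J_i\|^2+C/q .$$
Let $X$ be the $n\times m$ matrix with rows $\hat f_i$. Since $q\ge T/(8n)$, inequality (19) yields
$$\mathbb E\|X-B^J\|^2\le C(\xi+n/T). \tag{20}$$

**Step 4: back to all columns.** The rows of $X$ are nondecreasing along $\prec$. Lemma B.4 gives $\mathcal L(\prec,B^J)\le4\|X-B^J\|^2$.

For fixed $i,k$, the variable $\|B^J_i-B^J_k\|^2$ is a sum of $m$ independent terms in $[0,1/m]$, with mean $\|B_i-B_k\|^2$. By Lemma D.1 and a union bound, with probability at least $1-1/T$,
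$$\|B_i-B_k\|^2\le2\|B^J_i-B^J_k\|^2+20\Lambda/m\qquad\text{for all } i,k.$$
Each row of $B^\prec-B$ is a difference of two rows of $B$. Moreover, the restriction of $B^\prec$ to the sampled columns is $(B^J)^\prec$. On the above event, we thus have
$$\mathcal L(\prec,B)\le8\|X-B^J\|^2+20\Lambda/m .$$
Taking expectations and using (20) proves (17). ∎

### C.2 Proof of Corollary 4.3

(i) Let $\hat M\in\mathbb B_{n,n}$, and let $\prec$ be an order along which its rows are nondecreasing. Let $\hat S$ be the projection of $\hat M$ on the polytope of SST matrices whose rows are nondecreasing along $\prec$.

Take any $S\in\mathbb S_n$ and write $S^\prec=\Pi S$. The matrix $\Pi S\Pi^\top$ belongs to this polytope. Since $S^\top=1-S$, we have $\|S\Pi^\top-S\|=\|\Pi S-S\|$. By Lemma B.4,
$$\|\Pi S\Pi^\top-S\|\le2\|\Pi S-S\|\le4\|\hat M-S\|.$$
Hence $\|\hat S-\hat M\|\le5\|\hat M-S\|$, and
$$\|\hat S-M\|\le6\|\hat M-M\|+5\|M-S\|. \tag{21}$$
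The claim follows because $\mathbb S_n\subset\mathbb B_{n,n}$.

(ii) Run ORDER on $M$ and on $M^\top$, with $\hat D=D$ and $\varepsilon=0$. Project $M$ on the matrices of $[0,1]^{n\times d}$ that are nondecreasing along both orders. For every $B\in\mathbb B_{n,d}$, this set contains the matrix $B'$ of Section B.3. Lemma B.2 and (14) give $\|B'-M\|\le C\|B-M\|$. For $\mathbb S_n$, apply the projection of (i) and use (21). ∎

## D Concentration inequalities

**Lemma D.1.** *Let $Z$ be a sum of independent variables with values in $[0,\kappa]$, and let $x>0$. Each of the inequalities*
$$\sqrt Z\le\sqrt{\mathbb EZ}+\sqrt{2\kappa x},\qquad\sqrt Z\ge\sqrt{\mathbb EZ}-\sqrt{2\kappa x}$$
*holds with probability at least $1-e^{-x}$.*

*Proof.* Let $\mu=\mathbb EZ$. With probability at least $1-e^{-x}$, Bernstein's inequality gives
$$Z\le\mu+\sqrt{2\kappa\mu x}+2\kappa x/3\le(\sqrt\mu+\sqrt{2\kappa x})^2 .$$
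With the same probability, the lower Chernoff bound gives $Z\ge\sqrt\mu\,(\sqrt\mu-\sqrt{2\kappa x})$. This implies the second inequality when $\mu\ge2\kappa x$. Otherwise that inequality is trivial. ∎

**Lemma D.2.** *Let $(X_t,Y_t)_{t\le q}$ be i.i.d., with $Y_t\in[0,1]$ and $f^*(x)=\mathbb E[Y_1\mid X_1=x]$. Let $\|\cdot\|$ be the $L^2$ norm for the law of $X_1$. Let $F$ be a finite family of $[0,1]$-valued functions, and let $\hat f$ minimize $\sum_t(Y_t-f(X_t))^2+8\,\mathrm{pen}(f)$ over $F$. Then*
$$\mathbb E\|\hat f-f^*\|^2\le\min_{f\in F}\Big\{4\|f-f^*\|^2+\frac{32\,\mathrm{pen}(f)}q\Big\}+\frac{32}q\log\mathcal Z,$$
*where $\mathcal Z=\sum_{f\in F}\exp\big(-\mathrm{pen}(f)-q\|f-f^*\|^2/32\big)$.*

*Proof.* Let $W_t(f)=(Y_t-f(X_t))^2-(Y_t-f^*(X_t))^2$. Then
$$|W_t(f)|\le1,\qquad\mathbb EW_t(f)=\|f-f^*\|^2,\qquad\mathbb EW_t(f)^2\le4\|f-f^*\|^2 .$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-W_t(f)/8}\le e^{-\|f-f^*\|^2/16}$. By independence,
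$$\mathbb E\sum_{f\in F}\exp\Big(\frac q{32}\|f-f^*\|^2-\frac18\sum_tW_t(f)-\mathrm{pen}(f)\Big)\le\mathcal Z .$$
Keep only the term $f=\hat f$ and apply Jensen's inequality:
$$\frac q{32}\,\mathbb E\|\hat f-f^*\|^2\le\mathbb E\Big[\frac18\sum_tW_t(\hat f)+\mathrm{pen}(\hat f)\Big]+\log\mathcal Z .$$
By definition of $\hat f$, the bracket does not decrease when $\hat f$ is replaced by any fixed $f\in F$. Its expectation is then $q\|f-f^*\|^2/8+\mathrm{pen}(f)$, which proves the lemma. ∎
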